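# Distributional Autoencoders Know the Score up to a Function of the Code, Unless β = 2

Claude

*Autonomous unpublished manuscript*

## Abstract

The Distributional Principal Autoencoder (DPA) is trained with the energy score of exponent $\beta\in(0,2]$. We determine exactly what a stationary encoder reveals about the data score, for coercive encoders with generic singularities. If $\beta<2$, an encoder that is stationary for one positive density is stationary for another if and only if their ratio is a function of the code. For the usual nested objective, the encoder and the law of its first coordinate therefore determine the entire score. If $\beta=2$, only the level-set means are determined. The proof rests on a conservation law for the energy distance between conditional distributions. We also derive a pointwise score identity for every $\beta$, which replaces an identity stated by Leban for $\beta=2$ that we show to be incorrect. Finally, we reconstruct conditional distributions from level sets alone, with an error bound that does not require stationarity.

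## 1 Introduction

DPA [14] pairs a deterministic encoder $e:\mathbb R^p\to\mathbb R^k$ with a decoder that samples from the law of the data given the code. Both are trained with the energy score [4]. The main theorem of Leban [8] asserts that, for $\beta=2$, the level sets of an optimal encoder reveal the normal part of the score $s=\nabla\log\rho$ through

$$
De(y)\,s(y)=\frac{2\,De(y)\,(y-c)}{V-|y-c|^2}. \tag{1}
$$

Here $c$ and $V$ are the mean and total variance of the data on the level set through $y$. For $\beta<2$, where the energy score is strictly proper, [8] gives only an integral relation. It does not address the tangential part of the score.

We show that (1) is vacuous for minimizers when $k<p$, and false for stationary encoders. Nevertheless, encoders do determine the score in a precise sense, and they do so when $\beta<2$. Our main result, Theorem 4, describes *all* densities for which a given encoder is stationary. The level sets determine the tangential score exactly, and the normal score up to a function of the code. This ambiguity cannot be reduced. The theorem covers $C^1$ encoders, every latent width below the data dimension, data on manifolds, and the nested objective used in practice. It needs positive densities and two conditions on the encoder, and we show that neither condition can be dropped.

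Section 2 derives the first-order conditions, and Section 3 contains the identification and reconstruction theorems. Section 4 gives examples, Section 5 reviews related work, and Section 6 discusses limitations. Proofs are in Appendix A.

## 2 Stationary encoders balance the score pointwise, for every β

### 2.1 Background and preliminaries

**Assumption 1 (Data).** The set $M\subset\mathbb R^p$ is closed and is a smooth $m$-dimensional submanifold, possibly with boundary. The data laws $P,Q$ have positive $C^1$ densities $\rho_P,\rho_Q$ on $M$ and finite $\beta$-th moments, where $0<\beta\le2$.

This assumption is in force throughout. It allows $M=\mathbb R^p$ and compact smooth domains. Derivatives of functions on $M$, divergences and the volume $dx$ are intrinsic. Distances are Euclidean. We drop the index $P$ when only one law is involved.

Put $\kappa(x)=|x|^\beta$, with the convention $\nabla\kappa(0)=0$. The energy score and (half) the energy distance are

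$$
S(\mu,x)=\int\kappa(x-y)\,\mu(dy)-\frac12\iint\kappa(y-y')\,\mu(dy)\mu(dy'),
$$

$$
\mathcal E(\mu,\nu)=-\frac12\iint\kappa(y-y')\,(\mu-\nu)(dy)\,(\mu-\nu)(dy').
$$

Expanding the definitions shows that $\varphi=S(\mu,\cdot)-S(\nu,\cdot)$ satisfies

$$
\int\varphi\,d\nu=\mathcal E(\mu,\nu)=-\int\varphi\,d\mu. \tag{2}
$$

If $\beta=2$, then $\mathcal E$ is the squared distance between the means, and $S(\mu,x)$ is the squared distance from $x$ to the mean of $\mu$. If $\beta<2$, laws with finite $\beta$-th moments satisfy [15]

$$
\mathcal E(\mu,\nu)=C_{p,\beta}\int_{\mathbb R^p}\frac{|\hat\mu(\xi)-\hat\nu(\xi)|^2}{|\xi|^{p+\beta}}\,d\xi,\qquad C_{p,\beta}>0. \tag{3}
$$

In that case $\mathcal E$ is a squared Hilbert norm of $\mu-\nu$.

**Definition 1 (Oracle reconstructed distribution and risk [14]).** Let $e:M\to\mathbb R^k$ be measurable, with $1\le k<m$ and level sets $L_z=e^{-1}(z)$. The oracle reconstructed distribution (ORD) $P_z$ is the law of $X\sim P$ given $e(X)=z$. For conditionally independent draws $Y,Y'$ from $P_{e(X)}$, the risk is

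$$
\mathcal R(e)=\tfrac12\,\mathbb E|Y-Y'|^\beta=\mathbb E\,S(P_{e(X)},X).
$$

A point is *regular* if $e$ is $C^1$ nearby and has rank $k$ there. At boundary points we require rank $k$ of $e|_{\partial M}$. All other points are *critical*. A code is regular if its level set contains no critical point. Let $\lambda_z$ be the measure $\rho\det(De\,De^\top)^{-1/2}\,d\mathcal H^{m-k}$ on the regular part of $L_z$. Where critical points carry no probability, the coarea formula lets us take $P_z=\lambda_z/\lambda_z(M)$, and we do so.

The following proposition explains why we study stationary encoders and why (1) must be replaced.

**Proposition 1 (Identity (1) is vacuous for minimizers and false for critical points).** Let $M=\mathbb R^p$ and $k<p$.

(a) The infimum of $\mathcal R$ over $C^1$ Lipschitz encoders is $0$. No encoder with a regular point attains it.

(b) Let $\beta=2$, $P=N(0,I_p)$ and $e(x)=x_1$. Then $\mathcal R(e+t\eta)=\mathcal R(e)+O(t^2)$ for every $C^1$ Lipschitz $\eta$, but (1) fails almost everywhere.

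The proof of (1) in [8] uses optimality only through the stationarity in (b). It discards certain divergence terms as being of second order in the size of the perturbation. Those terms arise after differentiation and do not depend on that size.

**Definition 2 (Stationary encoder).** A *test field* is a $C^1$ tangent field $\zeta$ with compact support in the interior of $M$. Let $\Psi_t$ be the flow of $\xi=\zeta/\rho$, and put

$$
\Lambda(\zeta)=\frac{d}{dt}\Big|_{t=0}\mathcal R(e\circ\Psi_t^{-1}).
$$

The encoder is *stationary for $P$* if $\Lambda(\zeta)=0$ for every test field.

These variations move the level sets and preserve the class of $C^1$ Lipschitz encoders. Dividing by $\rho$ is only a normalization.

### 2.2 Results

Define

$$
\ell(x)=S(P_{e(x)},x),\qquad G(x)=\int\nabla\kappa(x-y)\,P_{e(x)}(dy),\qquad g(x)=\int|\nabla\kappa(x-y)|\,P_{e(x)}(dy).
$$

**Lemma 2 (First variation of an arbitrary measurable encoder).**

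(a) The derivative $\Lambda(\zeta)$ exists, and

$$
\Lambda(\zeta)=\int\ell\,\operatorname{div}\zeta\,dx+\tfrac12\,\mathbb E\big[\nabla\kappa(Y-Y')\cdot(\xi(Y)-\xi(Y'))\big]. \tag{4}
$$

(b) If $g$ is integrable on the support of $\zeta$, then

$$
\Lambda(\zeta)=\int(\ell\,\operatorname{div}\zeta+G\cdot\zeta)\,dx. \tag{5}
$$

This condition holds if $\beta\ge1$, or if the support consists of regular points.

(c) If $\mathcal E(P_{e(X)},Q_{e(X)})=0$ almost surely, then $\Lambda^P=\Lambda^Q$.

By (5), stationarity means that the gradient of the loss $\ell$ can be computed as if the ORD did not move. To bring out the score, let $v_j$ be the $j$-th column of $De^\top(De\,De^\top)^{-1}$. This is the normal velocity of $L_z$ as $z_j$ increases. Put

$$
a_j=s\cdot v_j+\operatorname{div}v_j .
$$

**Theorem 3 (Pointwise score identity).** Let $e$ be continuous and let $U\subset e(M)$ be open in $\mathbb R^k$. Suppose that $e^{-1}(U)$ misses $\partial M$ and that $e$ is $C^2$ with rank $k$ there. Suppose also that, for each $j$ and locally uniformly in $z\in U$,

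$$
\int_{|y|>R}|y|^\beta(1+|v_j|+|a_j|)\,d\lambda_z\longrightarrow0\qquad(R\to\infty). \tag{6}
$$

If $e$ is stationary, then for every $z\in U$ and every $j$,

$$
\boxed{\;T_j(z,x):=\operatorname{Cov}_{P_z}\!\big(|Y-x|^\beta,\,a_j(Y)\big)+\mathbb E_{P_z}\big[\nabla\kappa(Y-x)\cdot v_j(Y)\big]\ \text{ is constant in }x\in L_z.\;} \tag{7}
$$

If $e$ is proper, then (6) is automatic. In that case, whether or not $e$ is stationary, $S(P_z,x)$ is $C^1$ on $U\times\mathbb R^p$, and

$$
\gamma_j(x):=\partial_{z_j}S(P_z,x)\big|_{z=e(x)}=T_j(e(x),x)-\int T_j(e(x),y)\,P_{e(x)}(dy).
$$

Moreover, $\Lambda(\zeta)=-\int\gamma\cdot De\,\zeta\,dx$ for test fields supported in $e^{-1}(U)$. Thus (7) is then equivalent to stationarity on $e^{-1}(U)$.

The vector $\gamma$ is the gradient that backpropagation passes to the encoder when the decoder outputs the ORD.

For $\beta=2$, (7) reduces to the principal-manifold condition $(x-c(z))\cdot\partial_jc(z)=0$, where $c(z)$ is the mean of $P_z$. For $\beta<2$, given the encoder and $P_z$, it determines $s\cdot v_j$ on $L_z$ up to a constant. Indeed, the centered difference of two solutions, multiplied by $P_z$, is a signed measure of mass zero whose $\kappa$-potential is constant on $L_z$. Its energy vanishes, so it is zero by (3).

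The next section removes the need to know $P_z$.

## 3 The level sets determine the score up to a function of the code

### 3.1 Background and preliminaries

Let $e:M\to\mathbb R^K$ be $C^1$, with $K<m$. The nested DPA objective is

$$
\sum_{k=1}^K\omega_k\,\mathcal R(e_{1:k}),\qquad \omega_k\ge0.
$$

Call $k$ *active* if $\omega_k>0$, and let $k_0$ be the smallest active width. Uniform weights give $k_0=1$, and a single active width gives the objective of Section 2. Stationarity now means $\sum_k\omega_k\Lambda_k=0$. The individual terms need not be stationary. Width zero, and widths at which the encoder is injective, may be added freely because their risks are constant under our variations.

**Assumption 2 (Coercivity and generic singularities).**

1. $e_1(x)\to+\infty$ as $|x|\to\infty$ in $M$.
2. For every active $k$, the critical set of $e_{1:k}$ has measure zero. For almost every $w\in\mathbb R^{k-1}$, its intersection with the slice $M_w=\{e_{1:k-1}=w\}$ is discrete, and no level set of $e_{1:k}$ in $M_w$ has two isolated points. For $k=1$, the only slice is $M$.

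The first condition is empty when $M$ is compact. For $K=1$ and $M$ without boundary, the second holds for every Morse function with distinct critical values.

More generally, if $M$ has no boundary, the second condition holds for a residual set of smooth encoders. By multijet transversality [5], the corank-one points of a generic $e_{1:k}$ form a $(k-1)$-manifold. Points of higher corank, and pairs of critical points with equal codes, form manifolds of smaller dimension. Applying Sard's theorem to $e_{1:k-1}$ on these manifolds gives the condition.

### 3.2 Results

**Theorem 4 (Exactly what a stationary encoder determines).** Let Assumptions 1 and 2 hold, and let $e$ be stationary for $P$.

(a) If $0<\beta<2$, then

$$
\boxed{\;e\text{ is stationary for }Q\iff\rho_Q=h(e_{1:k_0})\,\rho_P\ \text{ a.e., for some function }h.\;}
$$

In that case, at every regular point of $e_{1:k_0}$,

$$
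s_Q-s_P=De_{1:k_0}^\top\,(\nabla\log h)(e_{1:k_0}).
$$

(b) If $\beta=2$, then $e$ is stationary for $Q$ if and only if $\mathbb E_Q[X\mid e_{1:k}]=\mathbb E_P[X\mid e_{1:k}]$ almost surely for every active $k$.

For $\beta<2$, the encoder alone therefore determines the projection of the score onto $\ker De_{1:k_0}$. With uniform weights this accounts for $m-1$ of the $m$ directions. The one-dimensional law of $e_1(X)$ then determines the rest of $P$.

The mechanism is a conservation law. Consider one width, and view measures in the Hilbert space given by (3). Stationarity says, formally, that $\partial_zP_z$ is orthogonal to every difference of laws on $L_z$. If the same holds for $Q$, then $\partial_z(P_z-Q_z)$ is orthogonal to $P_z-Q_z$, so

$$
\mathcal E(P_z,Q_z)\ \text{ is locally constant in }z.
$$

The constant is zero where the level sets shrink to a point. Appendix A.3 proves this without differentiating the ORD, and carries the value zero through changes in the topology of the level sets.

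The same geometry gives a reconstruction procedure. We return to a single width and write $\operatorname{osc}$ for the maximum minus the minimum.

**Theorem 5 (Reconstruction from level sets, without assuming stationarity).** Let $\beta<2$, let $e$ be proper, and let $U$ be as in Theorem 3. Let $z:[0,1]\to\mathbb R^k$ be a $C^1$ path with $L_{z(0)}=\{x_0\}$ and $z(t)\in U$ for $t>0$. For a partition $0=t_0<\dots<t_N=1$, define

$$
\mu_0=\delta_{x_0},\qquad \mu_i=\operatorname*{argmin}\big\{\mathcal E(\mu,\mu_{i-1}):\ \mu\text{ a probability measure on }L_{z(t_i)}\big\}.
$$

As the mesh tends to zero, uniformly in $i\ge1$,

$$
\boxed{\;\mathcal E(\mu_i,P_{z(t_i)})\le\int_0^{t_i}\operatorname*{osc}_{x\in L_{z(t)}}\big(\gamma(x)\cdot\dot z(t)\big)\,dt+o(1).\;}
$$

In particular, the error tends to zero if $e$ is stationary.

Each step is a convex quadratic problem that uses neither the data nor the decoder. With the law of the code, one also recovers the score.

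**Corollary 6 (Stable recovery of the score).** Let $\beta<2$, $M=\mathbb R^p$ and $k=1$. Let $e$ be coercive and $C^2$ with one critical point, and let $\nabla\rho$ be Lipschitz. Suppose

$$
\int_{\min e}^\infty P(e(X)>t)\,\operatorname*{osc}_{L_t}\gamma\;dt<\varepsilon\le1.
$$

Mixing the measures $\mu_i$ according to the law of $e(X)$, on a sufficiently long and fine grid, and smoothing gives a density $\tilde\rho$ with

$$
\|\tilde\rho-\rho\|_\infty+\|\nabla\tilde\rho-\nabla\rho\|_\infty\le C\varepsilon^{1/(2p+4+\beta)}.
$$

The constant depends only on $p$, $\beta$ and the Lipschitz constant of $\nabla\rho$. For stationary $e$ one may let $\varepsilon\to0$, and then $\nabla\log\tilde\rho\to s$ locally uniformly.

## 4 Examples

### 4.1 Encoders to which Theorem 4 applies

Take $M=\mathbb R^p$, $e=(|x|^2,x_1,\dots,x_{K-1})$ and $\omega_1>0$. Assumption 2 holds, since the critical set at width $k$ is $\{x_{k:p}=0\}$. For radial data, the ORD at width $k$ is uniform on a sphere of radius $r=|x_{k:p}|$. Two points on a sphere of radius $r$ with outer normal $n$ satisfy

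$$
(x-y)\cdot n(x)=|x-y|^2/(2r). \tag{8}
$$

Hence $\ell=Cr^\beta$ and $G=\beta\ell n/r=\nabla\ell$. Also $g=C'r^{\beta-1}$ is locally integrable. By (5), $e$ is stationary.

For $\beta<2$, Theorem 4 shows that $e$ is stationary *only* for radial densities. For $\beta=2$ and $K=1$, it is stationary for every even density, so the score at any given $x\ne0$ is arbitrary.

Stationarity does not require symmetry.

**Proposition 7 (Spheres with freely moving centers).** Let $p\ge2$. Let $c:[0,\infty)\to\mathbb R^p$ be smooth, with $|c'|\le\frac12$ and $c=0$ on $[0,1]$. Define $r(x)$ by $|x-c(r)|=r$. Then $e=\sqrt{1+r^2}$ is smooth, Lipschitz and satisfies Assumption 2. For each $\beta$, it is stationary for some smooth positive density.

### 4.2 Neither part of Assumption 2 can be dropped

The encoder $e(x)=x_1$ on $\mathbb R^p$ violates only the first part. It is stationary for every product law $P_1\otimes P_\perp$, because $\ell(x)=S(P_\perp,x_{2:p})$ and $G=\nabla\ell$.

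The encoder $e(x)=|x|$ on $\{1\le|x|\le2\}$ violates only the second part, because its boundary spheres are critical. It is stationary for every density

$$
\rho(r\theta)=h(r)\big(1+r^{-\beta/2}\psi(\theta)\big), \tag{9}
$$

where $\psi$ is smooth on the unit sphere, has mean zero and satisfies $|\psi|<1$ (Appendix A.4). The factor $r^{-\beta/2}$ is exactly what keeps the energy distance between two such ORDs constant.

## 5 Related work

The objective is due to Shen and Meinshausen [14]. Leban [8] proposed reading the score from its first variation. The objective is related to unsupervised kernel dimension reduction [16] through the equivalence of energy distances and kernel distances [13].

At $\beta=2$ the risk is that of an ordinary autoencoder, whose critical points are tied to principal curves [6]. The orthogonality condition that Theorem 3 recovers in this case is known from Gerber and Whitaker [3] and Lelièvre et al. [10]. It is also known that principal curves are saddle points [2], and that space-filling decoders make the unconstrained problem degenerate [10]. Proposition 1(a) is a version of the latter observation.

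Denoising autoencoders recover the score as the noise vanishes [1]. Leban's Energy–Tweedie identity [9] expresses the score of a noisy marginal through the gradient of a kernel score with the posterior held fixed. Our field $G$ is a gradient of the same kind. Those results use injected noise and a denoiser or posterior. Theorem 4 uses only a deterministic encoder of clean data.

Several of our tools are classical. Formula (12) below underlies mean-force calculations [11]. Isometric transport along moving subspaces goes back to Kato [7]. The iteration in Theorem 5 is Moreau's catching-up scheme [12], and projection in an energy norm is the standard construction of balayage [17]. To our knowledge, the conservation law for ORDs and the resulting identification theorem are new.

## 6 Discussion

The choice between $\beta=2$ and $\beta<2$ is known to decide whether the decoder learns means or distributions. Theorem 4 shows that the same distinction holds for the encoder alone.

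All results concern population quantities. We do not prove that every density has a stationary encoder satisfying Assumption 2, or that training finds one. Genericity among smooth encoders also does not imply genericity among stationary ones. Theorem 5 needs no stationarity, but its bound is useful only when the gradient with respect to the code is small.

## A Theoretical appendix

### A.1 Notation and two estimates

We write $\mu(\varphi)=\int\varphi\,d\mu$.

**Charts.** By the implicit function theorem, each regular point has a neighborhood in $M$ parametrized by a $C^1$ diffeomorphism $\Phi$ on $B\times\Theta$ with $e(\Phi(z,\theta))=z$. Here $B\subset\mathbb R^k$ is an open cube, and $\Theta\subset\mathbb R^{m-k}$ is a cube, or a half-cube at the boundary. We always shrink a chart so that its closure lies in a larger chart. In particular, $\Phi$ is bi-Lipschitz.

In the chart, $\lambda_z$ has density $\rho(\Phi)\operatorname{Jac}\Phi$ with respect to $d\theta$. For almost every $z$, the restriction of $P_z$ to the chart is a multiple of this measure. Its mass is at most one, so its density is bounded uniformly in $z$.

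**The singularity of the kernel.** For any $x\in\mathbb R^p$, the set $\{\theta:|x-\Phi(z,\theta)|\le r\}$ has diameter $O(r)$. Since $m-k\ge1$, it has measure $O(r)$. Summing over dyadic radii gives

$$
\int_{|x-\Phi(z,\theta)|\le\delta}|\nabla\kappa(x-\Phi(z,\theta))|\,d\theta\le C\delta^\beta, \tag{10}
$$

uniformly in $x$ and $z$. Hence $g$ is essentially bounded on any compact set of regular points, provided that $\beta\le1$ or that the level sets meeting this set are uniformly bounded.

**A chain rule.** Put $\kappa_\epsilon(x)=(|x|^2+\epsilon)^{\beta/2}$. Then $|\nabla\kappa_\epsilon|\le|\nabla\kappa|$, and $\nabla\kappa_\epsilon\to\nabla\kappa$ pointwise. By dominated convergence, every Lipschitz path $y$ with $\int_a^b|\nabla\kappa(y(t))|\,dt<\infty$ satisfies

$$
\kappa(y(b))-\kappa(y(a))=\int_a^b\nabla\kappa(y(t))\cdot\dot y(t)\,dt. \tag{11}
$$

### A.2 Proofs of Section 2

#### Proof of Proposition 1

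(a) For any measurable $d:\mathbb R^k\to\mathbb R^p$, the inequality $|x+y|^\beta\le2(|x|^\beta+|y|^\beta)$ gives

$$
\mathcal R(e)\le2\,\mathbb E|X-d(e(X))|^\beta.
$$

By Vitali's covering theorem, there are disjoint closed balls $C_1,\dots,C_N$ of radius at most $\epsilon$ with $\mathbb E[|X|^\beta;X\notin\bigcup C_i]\le\epsilon$. Choose smooth bumps $b_i$ with disjoint compact supports, equal to one exactly on $C_i$, radial about its center, and strictly decreasing in the radius where $0<b_i<1$.

Set $e=(\sum_i i\,b_i,0,\dots,0)$. Let $d$ send $(i,0,\dots,0)$ to the center of $C_i$, and every other code to $0$. Outside the balls, $e_1$ takes the values $1,\dots,N$ only on finitely many spheres. Thus $\mathcal R(e)\le2(\epsilon^\beta+\epsilon)$.

If an encoder has a regular point, a chart there shows that its ORD has a non-atomic part with positive probability. Its risk is then positive.

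(b) Put $Z_t=X_1+t\eta(X)$. Then

$$
\mathcal R(e+t\eta)=p-1+\mathbb E\operatorname{Var}(X_1\mid Z_t)-\mathbb E\big|\mathbb E[X_{2:p}\mid Z_t]\big|^2.
$$

The variance term is at most $t^2\mathbb E\eta^2$. For small $t$, the map $x\mapsto(x_1+t\eta(x),x_{2:p})$ is a diffeomorphism. The law of $(Z_t,X_{2:p})$ therefore has relative entropy

$$
\mathbb E\big[tX_1\eta+\tfrac12t^2\eta^2-\log(1+t\partial_1\eta)\big]=O(t^2)
$$

with respect to $N(0,I_p)$, by Gaussian integration by parts. The chain rule for relative entropy and the inequality $|\operatorname{mean}(\mu)|^2\le2\,\mathrm{KL}(\mu\,\|\,N(0,I))$ show that the last term in the risk is $O(t^2)$ too.

Finally, $c=(y_1,0,\dots,0)$. The right side of (1) is thus zero almost everywhere, while the left side is $-y_1$. ∎

#### Proof of Lemma 2

(a) The random variable $\Psi_t^{-1}(X)$ has density $J_t\rho$, where

$$
J_t=\exp\int_0^t b\circ\Psi_\tau\,d\tau,\qquad b=\frac{\operatorname{div}(\rho\xi)}{\rho}=\frac{\operatorname{div}\zeta}{\rho}.
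$$

Let $\pi$ be the law of $e(X)$. The perturbed code has law $P_z(J_t)\,\pi(dz)$. Given that it equals $z$, the variable $\Psi_t^{-1}(X)$ has law $J_tP_z/P_z(J_t)$. Therefore

$$
\mathcal R(e\circ\Psi_t^{-1})=\frac12\int\frac{\iint\kappa(\Psi_ty-\Psi_ty')\,J_t(y)J_t(y')\,P_z(dy)P_z(dy')}{P_z(J_t)}\,\pi(dz).
$$

For $|t|\le1$, the functions $J_t$, $1/J_t$ and $\partial_tJ_t$ are bounded. Since $\xi$ is Lipschitz, $\kappa(\Psi_ty-\Psi_ty')$ and its $t$-derivative are bounded by $C\kappa(y-y')$. We may therefore differentiate under the integrals.

At $t=0$, the kernel contributes the second term of (4). The weights contribute

$$
\mathbb E[\kappa(Y-Y')\,b(Y)]-\tfrac12\mathbb E[\kappa(Y-Y')\,P_{e(X)}(b)]=\mathbb E[\ell(X)b(X)],
$$

which is the first term.

(b) Integrability lets us split the second term of (4) into two. They are equal because $\nabla\kappa$ is odd and $(Y,Y')$ is exchangeable. Their sum is $\mathbb E[G(X)\cdot\xi(X)]=\int G\cdot\zeta\,dx$. The sufficient conditions follow from the moment assumption for $\beta\ge1$, and from (10) for $\beta<1$.

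(c) For $\beta=2$, both $\ell$ and $G$ depend only on the conditional means, so (5) applies.

For $\beta<2$, the ORDs agree. Hence $\ell^P=\ell^Q$ and $\rho_Q=h(e)\rho_P$, where $h$ is the density of one code law with respect to the other. Passing from $P$ to $Q$ multiplies the law of $(Y,Y')$ by $h(e(Y))$. It divides both $\xi(Y)$ and $\xi(Y')$ by the same number. So (4) is unchanged. ∎

#### Proof of Theorem 3

Let $\varphi\in C_c^1(\mathbb R^p)$ and $\psi\in C_c^1(U)$. Integrating $\operatorname{div}(\rho\,\varphi\,\psi(e)\,v_j)$ over $M$ and using the coarea formula gives

$$
\partial_j\lambda_z(\varphi)=\lambda_z(v_j\cdot\nabla\varphi+a_j\varphi) \tag{12}
$$

weakly on $U$. Charts show that $\lambda_z(\varphi)$ and the right side are continuous in $z$, so (12) holds classically.

Let $\chi_R(y)=\chi(y/R)$, where $\chi$ is a smooth cutoff equal to one on the unit ball. Apply (12) to $\chi_R$ and to $\chi_R\,\kappa_\epsilon(\cdot-x)$. Let $\epsilon\to0$ using (10), and then let $R\to\infty$ using (6). The integrals and their first derivatives in $(z,x)$ converge locally uniformly. After normalization, the potential

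$$
u(z,x)=\int\kappa(y-x)\,P_z(dy)
$$

is therefore $C^1$, with $\partial_{z_j}u=T_j$ and $(\nabla_xu)(e(x),x)=G(x)$.

Put $\bar u(z)=\int u(z,x)\,P_z(dx)$, so that $\ell(x)=u(e(x),x)-\frac12\bar u(e(x))$. For $\zeta$ supported in $e^{-1}(U)$, integration by parts in (5) gives

$$
\Lambda(\zeta)=-\int\Big(T(e(x),x)\cdot De\,\zeta+\tfrac12\bar u(e(x))\operatorname{div}\zeta\Big)\,dx. \tag{13}
$$

If $e$ is stationary, then $\bar u\circ e$ has the continuous weak gradient $2De^\top T$. In any chart, it follows that $\bar u$ has a $C^1$ version with $\nabla\bar u(z)=2T(z,x)$ for all $x\in L_z$ in that chart. A continuous version is unique, so it does not depend on the chart. This proves (7).

If $e$ is proper, no limit in $R$ is needed. Apply (12) to each variable of $\kappa_\epsilon(y-y')$ and let $\epsilon\to0$ using (10). This shows, without stationarity, that $\bar u$ is $C^1$ with $\partial_j\bar u=2\int T_j\,dP_z$. The formula for $\gamma$ follows. Integrating (13) by parts gives the formula for $\Lambda$. ∎

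### A.3 Proofs of Section 3

#### Proof of Theorem 4

The "if" statements follow from Lemma 2(c). For (a), note that reweighting by a function of $e_{1:k_0}$ preserves the ORD at every width $k\ge k_0$.

Now let $e$ be stationary for both laws. We prove, by downward induction over the active widths $k$, that the ORDs at width $k$ satisfy $\mathcal E(P_z,Q_z)=0$ almost surely. Fix an active $k$ and assume this at all larger active widths. Lemma 2(c) then gives

$$
\sum_{j\le k}\omega_j(\Lambda_j^P-\Lambda_j^Q)=0. \tag{14}
$$

Write $z=(w,t)\in\mathbb R^{k-1}\times\mathbb R$, and put $F_j=\ell_j^P-\ell_j^Q$ and $\Gamma_j=G_j^P-G_j^Q$. Every $e_{1:j}$ is proper because $e_1$ is coercive. Cover the regular points of $e_{1:k}$ by countably many charts $\Phi(w,t,\theta)$.

**Step 1: isolating width $k$.** A regular point of $e_{1:k}$ is regular for every $e_{1:j}$ with $j\le k$. By Appendix A.1, $g_j^P$ and $g_j^Q$ are essentially bounded on each chart. By (5) and (14), the weak gradient of $\sum_{j\le k}\omega_jF_j$ in the interior of the chart is the part of $\sum_{j\le k}\omega_j\Gamma_j$ tangent to $M$. Hence the $\omega_j$-weighted sum over $j\le k$ of the identities

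$$
\partial_t(F_j\circ\Phi)=\Gamma_j(\Phi)\cdot\partial_t\Phi \tag{15}
$$

holds weakly.

For $j<k$, the ORD at width $j$ does not change along $t\mapsto\Phi(w,t,\theta)$. So (15) holds for each such $j$ separately, by (11) and Fubini's theorem. Since $\omega_k>0$, it also holds for $j=k$.

Thus, for almost every $w$, in every chart and for almost every $\theta$, the function $t\mapsto F_k(\Phi(w,t,\theta))$ has a Lipschitz version satisfying (15). Fix such a $w$ that also satisfies Assumption 2, and drop it from the notation.

On $M_w$, the function $e_k$ is proper and bounded below, and the critical points form a closed discrete set. Hence only finitely many critical values $t$ lie below any given level. They cut $\mathbb R$ into consecutive open intervals $I_0,I_1,\dots$.

The set $\{t:L_t\ne\emptyset\}$ is closed by properness. Charts show that it is open away from the critical values. On each $I_i$, therefore, the level sets are either all empty or all nonempty. On $I_0$ they are empty.

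On the nonempty intervals, $P_t$ and $Q_t$ are weakly continuous with locally bounded supports. There, $F_k(\Phi(t,\theta))$ is continuous in $t$ and so equals its Lipschitz version.

**Step 2: the conservation law.** We show that $D(t)=\mathcal E(P_t,Q_t)$ is constant on each nonempty interval.

Near a given $t$, finitely many charts cover all the level sets. Let $\Theta$ be the disjoint union of their $\theta$-domains, and write $\phi_t(\theta)$ for the corresponding point of $L_t$. Using a continuous partition of unity, write $P_t-Q_t$ as the image of $f_t(\theta)\,d\theta$ under $\phi_t$. The function $f$ is bounded and continuous in $t$, and $\int f_t\,d\theta=0$.

Let $\langle\cdot,\cdot\rangle$ be the pairing in $L^2(\Theta)$, and define integral operators by the kernels

$$
W_t(\theta,\theta')=\kappa(\phi_t\theta-\phi_t\theta'),\qquad A_t(\theta,\theta')=\nabla\kappa(\phi_t\theta-\phi_t\theta')\cdot\partial_t\phi_t(\theta).
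$$

By (10),

$$
\sup_{t,\theta'}\int|A_t(\theta,\theta')|\,d\theta<\infty. \tag{16}
$$

By (10), (11) and Fubini's theorem, for nearby $a<b$,

$$
W_b-W_a=\int_a^b(A_t+A_t^\top)\,dt.
$$

The function $F_k\circ\phi_t$ differs from $W_tf_t$ by a constant, and the right side of (15) is $A_tf_t$. Step 1 therefore gives

$$
W_bf_b-W_af_a=\int_a^bA_tf_t\,dt+\text{constant}.
$$

The constant vanishes when paired with $f_a+f_b$. Since $W_t$ is symmetric and $-2D(t)=\langle f_t,W_tf_t\rangle$, we obtain

$$
\begin{aligned}
-2\big(D(b)-D(a)\big)&=\langle f_a+f_b,\,W_bf_b-W_af_a\rangle-\langle f_a,(W_b-W_a)f_b\rangle\\
&=\int_a^b\Big(\langle f_a,A_t(f_t-f_b)\rangle+\langle f_b,A_t(f_t-f_a)\rangle\Big)\,dt.
\end{aligned}
$$

By (16), the absolute value of this expression is at most

$$
C\int_a^b\big(\|f_t-f_b\|_1+\|f_t-f_a\|_1\big)\,dt=o(b-a).
$$

Thus $D'=0$ at every point of the interval.

**Step 3: crossing critical levels.** We show by induction on $i$ that either the level sets on $I_i$ are empty or $D=0$ on $I_i$. This holds for $i=0$.

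Suppose the level sets on $I_i$ are nonempty, and let $t_*$ be its left endpoint. By properness, there are $t_n\downarrow t_*$ such that $P_{t_n}\to\mu$ and $Q_{t_n}\to\nu$ weakly, with supports in one compact set. Both limits are carried by $L_{t_*}$. By Step 2, $\mathcal E(\mu,\nu)$ is the value of $D$ on $I_i$. Moreover,

$$
S(P_{t_n},\cdot)-S(Q_{t_n},\cdot)\longrightarrow\varphi:=S(\mu,\cdot)-S(\nu,\cdot)
$$

locally uniformly.

Let $y$ be a regular point of $L_{t_*}$, if there is one, and take one of our charts containing $y$. This chart meets the level sets just below $t_*$. Those level sets are therefore nonempty, and the induction hypothesis gives $D=0$ on $I_{i-1}$. Consequently $F_k(\Phi(t,\theta))=0$ for $t$ just below $t_*$. This also holds for $\beta=2$, since $S$ then depends only on the mean.

For almost every $\theta$, the Lipschitz version from Step 1 is continuous at $t_*$. Hence

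$$
\varphi(\Phi(t_*,\theta))=\lim_nF_k(\Phi(t_n,\theta))=0.
$$

By continuity, $\varphi(y)=0$.

The critical points in $M_w$ are discrete, so every non-isolated point of $L_{t_*}$ is a limit of regular points of $L_{t_*}$. By Assumption 2, $\varphi$ therefore vanishes on $L_{t_*}$ except possibly at one point $x_0$. Now (2) gives

$$
-\mathcal E(\mu,\nu)^2=\mu(\varphi)\,\nu(\varphi)=\mu(\{x_0\})\,\nu(\{x_0\})\,\varphi(x_0)^2\ge0.
$$

So $D=0$ on $I_i$.

**Step 4: conclusion.** The critical set is null, so the code laws are absolutely continuous. The excluded values of $w$ and $t$ therefore have probability zero. This completes the induction over widths and proves (b).

For $\beta<2$, (3) shows that the ORDs agree at width $k_0$. Hence $\rho_Q/\rho_P=h(e_{1:k_0})$ almost everywhere. In a chart, this ratio is $C^1$ and, by continuity, independent of $\theta$. Thus $h$ has a $C^1$ version there, and the formula for the scores follows. ∎

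#### Proof of Theorem 5

Let $(\cdot,\cdot)$ be the inner product associated with $\mathcal E$ on signed measures of mass zero. Each $\mu_i$ exists by weak compactness and is unique by strict convexity. Write $P_i=P_{z(t_i)}$, with $P_0=\delta_{x_0}$, and $E_i=\mathcal E(\mu_i,P_i)$.

The measure $\mu_i$ is the projection of $\mu_{i-1}$ onto a convex set containing $P_i$. Hence

$$
E_i\le(\mu_{i-1}-P_i,\mu_i-P_i)=(\mu_{i-1}-P_{i-1},\mu_i-P_i)+(P_{i-1}-P_i,\mu_i-P_i).
$$

The first term on the right is at most $\frac12(E_{i-1}+E_i)$. The second equals

$$
\frac12\int\big(S(P_i,\cdot)-S(P_{i-1},\cdot)\big)\,d(\mu_i-P_i).
$$

Therefore

$$
E_i\le E_{i-1}+\operatorname*{osc}_{L_{z(t_i)}}\big(S(P_i,\cdot)-S(P_{i-1},\cdot)\big). \tag{17}
$$

Fix $\delta\in(0,\frac12)$ and take the mesh below $\delta$. For $t_i\le2\delta$,

$$
E_i\le d_\delta:=\sup_{t\le2\delta}(\operatorname{diam}L_{z(t)})^\beta,
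$$

and $d_\delta\to0$ as $\delta\to0$ by properness. The last such $t_i$ is at least $\delta$.

On $[\delta,1]$, the $C^1$ regularity in Theorem 3 gives

$$
S(P_i,x)-S(P_{i-1},x)=(t_i-t_{i-1})\big(\gamma(x)\cdot\dot z(t_i)+o(1)\big),
$$

uniformly in $i$ and $x\in L_{z(t_i)}$. By properness and the charts, these level sets vary continuously in the Hausdorff metric. The oscillation of $\gamma\cdot\dot z(t)$ is thus continuous on $[\delta,1]$.

Summing (17) now bounds $E_i$ by $d_\delta$, plus the integral in the theorem, plus a uniform $o(1)$. Let $\delta\to0$. ∎

#### Proof of Corollary 6

The critical point $x_0$ is the unique minimizer of $e$. Apply Theorem 5 to a grid $\min e=z_0<\dots<z_N=b$. Let $\pi$ be the code law, put $\pi_i=\pi([z_i,z_{i+1}))$, and define

$$
\tilde P=\sum_{i<N}\pi_i\mu_i+\pi([b,\infty))\,\delta_{x_0}.
$$

Define $P^\circ$ in the same way with $P_{z_i}$ in place of $\mu_i$, where $P_{z_0}=\delta_{x_0}$.

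By convexity of $\mathcal E$, Theorem 5 and Fubini's theorem, $\mathcal E(\tilde P,P^\circ)$ is at most the integral in the hypothesis plus $o(1)$. By convexity and weak continuity of $z\mapsto P_z$ on $[z_0,b]$,

$$
\mathcal E(P^\circ,P)\le o(1)+\mathbb E\big[|X-x_0|^\beta;\ e(X)\ge b\big].
$$

The triangle inequality for $\sqrt{\mathcal E}$ gives $\mathcal E(\tilde P,P)\le\varepsilon$ for large $b$ and a fine grid.

Let $n_\sigma$ be the $N(0,\sigma^2I)$ density, with $\sigma\le1$, and put $\tilde\rho=\tilde P*n_\sigma$. Fourier inversion, the Cauchy–Schwarz inequality and (3) give

$$
\|(\tilde P-P)*n_\sigma\|_{C^1}\le C\sqrt\varepsilon\Big(\int(1+|\xi|)^2|\xi|^{p+\beta}e^{-\sigma^2|\xi|^2}\,d\xi\Big)^{1/2}\le C\sqrt\varepsilon\,\sigma^{-p-1-\beta/2}.
$$

Since $\nabla\rho$ is Lipschitz, $\|\rho*n_\sigma-\rho\|_{C^1}\le C\sigma$. Take $\sigma=\varepsilon^{1/(2p+4+\beta)}$. ∎

### A.4 Proofs of Section 4

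#### Proof of Proposition 7 and of (9)

The map $r\mapsto|x-c(r)|$ is a contraction, so $r(x)$ is well defined. It equals $|x|$ on the unit ball and satisfies $|x|\le\frac32r(x)$. Off the origin it is smooth, with

$$
\nabla r=\frac{n}{1+c'\cdot n},\qquad n=\frac{x-c(r)}{r}.
$$

Thus $e$ is smooth, Lipschitz and coercive, and its only critical point is the origin.

The sphere $\{r(x)=r\}$ has normal velocity $v=(1+c'\cdot n)\,n$. Let $\phi_r$ be the flow of $v$ from the unit sphere to this sphere. Let $\bar f_r(\theta)\,d\theta$ be the pullback of its uniform probability measure, and put

$$
q_r(\theta)=\frac{\beta\,\big(1+c'(r)\cdot n(\phi_r\theta)\big)}{2r}>0.
$$

Solve

$$
\partial_rf_r=-q_rf_r+\bar f_r\int q_rf_r\,d\theta,\qquad f_1=\bar f_1. \tag{18}
$$

This is a linear differential equation in every $C^j(S^{p-1})$, with bounded operators depending smoothly on $r$. It therefore has a smooth solution for all $r>0$, which is uniform for $r\le1$. Integrating (18) shows that $\int f_r\,d\theta=1$. As long as $f_r>0$, we have $\partial_rf_r\ge-q_rf_r$, so $f_r$ stays positive.

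Let $P_r$ be the image of $f_r\,d\theta$ under $\phi_r$. Mix these laws with $r$ distributed as the norm of a standard Gaussian vector. The resulting density is smooth and positive, has all moments, and is Gaussian on the unit ball.

For $x$ on the sphere of parameter $r$, equations (8) and (18) give

$$
\begin{aligned}
\partial_r\int\kappa(y-x)\,P_r(dy)&=\int\kappa(\phi_r\theta-x)\,(q_rf_r+\partial_rf_r)\,d\theta\\
&=\Big(\int q_rf_r\,d\theta\Big)\int\kappa(\phi_r\theta-x)\,\bar f_r\,d\theta.
\end{aligned}
$$

The differentiation is justified by passing from $\kappa_\epsilon$ to $\kappa$ with (10). By rotational symmetry of the uniform measure, the last expression does not depend on $x$. This is (7), so Theorem 3 gives stationarity off the origin. On the unit ball, the radial computation of Section 4.1 applies. Since $\Lambda$ is linear, a partition of unity shows that $e$ is stationary.

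The computation used only the differential equation in (18), and not its initial value. For $c=0$, that equation is solved by $f_r=\bar f_1\,(1+r^{-\beta/2}\psi)$ whenever $\psi$ has mean zero. This gives (9). ∎
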